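# Spike Errors in Travel Time Tomography: Optimal Accuracy and the Limits of $l_p$ Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear travel time tomography in $\mathbb R^d$ with $m$ random source–receiver pairs on the whole boundary. The data carry Gaussian noise of size $\sigma$, and an adversary adds arbitrary spikes to a fraction $\varepsilon$ of them. The medium is simple, known near the boundary, and has $\beta\ge\beta_0(d)$ derivatives. For $d\ge3$ and $m^{-\beta/d}\le\sigma\le1$, we prove that the minimax $L^2$ error in the slowness is of order
$$(\sigma^2/m)^{\beta/(2\beta+d+1)}+(\sigma\varepsilon)^{2\beta/(2\beta+d)}+\varepsilon^{\beta/(d-1)} .$$
It is attained by $O(\log m)$ rounds of ray tracing and least squares, without knowledge of $\sigma$ or $\varepsilon$. For $d=2$ we obtain a different rate, which is sharp when $\sigma\ge\varepsilon^{(2\beta-1)/4}$. We also analyze the $l_p$ solutions of the linearized problem. For $d\ge3$, with enough rays and no Gaussian noise, the $l_1$ solution on cells of size $h$ corrects a fraction of spikes of order $h^{d-1}$, which is the best possible order. With Gaussian noise, in the limit of many rays, no $l_p$ solution with $1\le p\le2$ on a uniform wavelet mesh attains the optimal rate for $d\ge3$.

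**Key Words.** tomographic inversion, spike errors, $l_p$ estimation, breakdown point, minimax rate, geodesic ray transform

**Subject Classification.** AMS/MOS: 65R32, 62G35, 44A12, 86A22.

## 1. Introduction

In geophysical tomography, travel times are commonly inverted by linearizing about a current model and solving
$$\min_{x\in\mathbb R^n}\|A^Tx-b\|_p^p. \tag{1.1}$$
Since some of the measured times are grossly wrong, values of $p$ near one have long been recommended [5], [18]. Li [14] tested this advice on a synthetic profile with spikes, with Gaussian noise, and with both. The $l_1$ solution removed the spikes, and the solutions with $p$ near one did almost as well.

These experiments raise three questions. How many spikes can be removed? What accuracy is possible when both kinds of error are present and the rays depend on the unknown medium? Does some $l_p$ solution reach it?

We answer these questions for smooth simple media with full boundary coverage. Let $D=\max(d,3)$ and
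$$h_*=\max\left\{(\sigma^2/m)^{1/(2\beta+d+1)},\ (\sigma\varepsilon)^{2/(2\beta+D)},\ \varepsilon^{1/(D-1)}\right\}. \tag{1.2}$$
Under the assumptions of §2, we give a method whose error is $O(h_*^\beta)$. No estimator does better if $d\ge3$, or if $d=2$ and $\sigma\ge\varepsilon^{(2\beta-1)/4}$.

The first term of (1.2) is the usual one for an operator that smooths by half a derivative [13]. Our subject is the other two terms. For $d\ge3$ they come from a small anomaly which the adversary hides. The $l_p$ solutions have a further weakness: spikes placed on a bundle of almost identical rays produce a streak along the bundle. Our method avoids the streak by limiting the influence of each bundle as well as of each ray.

For the nonlinear problem without spikes, Tarikere and Zhou [21] proved a rate $m^{-\omega}$ with $\omega$ arbitrarily close to $1/4$. The closest work with spikes is that of Hohage and Werner [9] on $L^1$ data fitting for general smoothing operators. Their argument uses Sobolev embedding in the data space. Here that space has dimension $2d-2$, so their length scale is $\varepsilon^{1/(2d-2)}$. For $d\ge3$, the last term of (1.2) is the square of this scale. Exact correction by $l_1$ is classical for Gaussian matrices [2], and our spike model is studied for linear regression with random covariates in [6].

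Several ingredients are borrowed. Least squares iteration on clipped residuals is due to Huber [10]. Combining nearby rays is an established seismological practice [19]. The first inequality of Lemma 4 is due to Drury [7] and Christ [4] for straight rays. An $L^q$ estimate is used to improve exact recovery in Fourier analysis in [12].

The method is described in §2 and analyzed in §3. The lower bounds are proved in §4, and the $l_p$ solutions are treated in §5.

## 2. The CSLS method

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and let $\Omega_0\Subset\Omega_1\Subset\Omega$ be nonempty open sets. A slowness $s>0$ defines the metric $s^2|dx|^2$. It is *simple* if $\partial\Omega$ is strictly convex in this metric and the exponential map at every point is a diffeomorphism onto $\bar\Omega$. Simplicity is preserved by small $C^3$ perturbations.

Let $\mu$ be normalized surface measure on $\Gamma=\partial\Omega\times\partial\Omega$. For $z\in\Gamma$, let $\gamma_z$ be the ray joining the two points, and let $\ell$ be Euclidean arc length. Put
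$$X_sf(z)=\int_{\gamma_z}f\,d\ell,\qquad \tau_s=X_ss .$$
Thus $\tau_s$ is the travel time.

Fix a smooth simple $s_0$ and an integer $\beta\ge\beta_0(d)$, where $\beta_0$ is specified in Lemma 3. Let $\mathcal S$ be any $L^2$-closed set of simple slownesses $s_0+f$ with $\operatorname{supp}f\subset\bar\Omega_0$ and $\|f\|_{H^\beta}\le R$. The radius $R$ need not be small. For an unknown $s^*=s_0+f^*\in\mathcal S$, we observe $z_i$ and
$$t_i=\tau_{s^*}(z_i)+\sigma\xi_i+o_i,\qquad i=1,\dots,m. \tag{2.1}$$
The $z_i\sim\mu$ and $\xi_i\sim N(0,1)$ are independent. At most $\varepsilon m$ of the spikes $o_i$ are nonzero, where $0\le\varepsilon\le1$. They may be randomized and may depend on everything else. In §§2–4 we assume
$$m^{-\beta/d}\le\sigma\le1. \tag{2.2}$$

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\|u\|_m^2=m^{-1}\sum_iu(z_i)^2$. The same notation is used for vectors in $\mathbb R^m$. We write $[y]_\theta$ for the point of $[-\theta,\theta]$ nearest to $y$. Positive constants $c,C$ depend only on the domains, $\beta$ and $\mathcal S$. For a mesh size $h$, always a small power of $1/2$, put
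$$\kappa=h^{D-1}.$$

**Model spaces.** Let $\phi\in C^{\beta+1}$ be a compactly supported orthonormal tensor product scaling function. Let $V_h$ be the span of those $\phi(x/h-j)$, $j\in\mathbb Z^d$, that are supported in $\Omega_1$. These spaces are nested and have dimension $n\asymp h^{-d}$. Let $\Pi_h$ be the $L^2$ projector onto $V_h$. For $-\frac12\le a\le b\le\beta$, $\operatorname{supp}f\subset\bar\Omega_0$ and $g\in V_h$, we have [15]
$$\|f-\Pi_hf\|_{H^a}\le Ch^{\beta-a}\|f\|_{H^\beta},\qquad \|g\|_{H^b}\le Ch^{a-b}\|g\|_{H^a}. \tag{2.3}$$

Let $W_h$ be the cell model, spanned by the indicators of the grid cubes of side $h$ in $\Omega_1$. The second inequality also holds on $W_h$ for $a=-\frac12$, $b=0$. To see this, test $g$ against $g$ times a fixed bump rescaled to each cube.

**Groups of rays.** If $m<h^{5/4-2d}$, each ray forms its own group. Otherwise we call the level $h$ *dense*, define $\Delta$ by $\Delta^{2d-2}=h^{2d-3/2}$, and group the rays by the Voronoi cells of a maximal $\Delta$-separated subset of $\Gamma$. These cells have diameter at most $2\Delta$ and measure of order $\Delta^{2d-2}$. Note that $\Delta/h\to0$ as $h\to0$.

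For $y\in\mathbb R^k$, let $T(y)$ be the average of the entries that remain after deleting the $\lfloor k/4\rfloor$ smallest and the $\lfloor k/4\rfloor$ largest.

**LEMMA 1.** *The function $T$ is odd, commutes with addition of a constant, and satisfies*
$$|T(y)-T(y')|\le\min\{\|y-y'\|_\infty,\ \sqrt{2/k}\,\|y-y'\|_2\}.$$
*Suppose that $k\ge40$ and at most $k/10$ entries of $y$ exceed $2\sigma$ in modulus. If $y'$ differs from $y$ in $j\le k/8$ entries, then $|T(y)-T(y')|\le8\sigma j/k$.*

*Proof.* The first assertions follow because sorting is nonexpansive in both norms. Let $l=\lfloor k/4\rfloor$. Since $l-j\ge k/10$, the order statistics $y_{(i)}$ with $l-j<i\le k-l+j$ lie in $[-2\sigma,2\sigma]$. Sum the inequalities $y_{(i-j)}\le y'_{(i)}\le y_{(i+j)}$ over $l<i\le k-l$. The sum of the retained entries changes by at most $4\sigma j$, and there are at least $k/2$ of them. ∎

The clipped summary least squares method (CSLS) is given in Figure 1. Its parameters $h_0,K_1,K_2$ and the finite set $\mathcal N\subset\mathcal S$ are chosen in §3. They do not depend on $m$, $\sigma$ or $\varepsilon$.

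> Choose $\bar s\in\mathcal N$ to minimize $\sum_i\min(1,|t_i-\tau_{\bar s}(z_i)|)$. Set $s=s_0+\Pi_{h_0}(\bar s-s_0)$.
>
> **for** $h=h_0,h_0/2,\dots$, while $mh^d\ge1$, **do**
>
> **Step 1.** Trace the rays of $s$ and compute $r_i=t_i-\tau_s(z_i)$.
>
> **Step 2.** Let $\theta=K_1h^{\beta+1/2}\kappa^{-1/2}$. For each group $B$ and each $i\in B$, set $\hat r_i=[T(r_B)]_{2\theta}$.
>
> **Step 3.** Find $g\in V_h$ minimizing $\|X_sg-\hat r\|_m$. If $\|g\|_{L^2}>K_2h^\beta$, leave the loop. Otherwise set $s\leftarrow s+g$.
>
> Return $\hat s=s$.

FIG. 1. *The CSLS Algorithm*

## 3. Convergence Properties

We use the following known results.

**THEOREM 2.**

1. *Two simple $C^3$ slownesses that agree near $\partial\Omega$ and have the same travel times are equal* ([16], [17]; see [21, Theorem 1.2]).
2. *If $s\in C^4$ is simple, $f\in C^3_c(\Omega)$ and $X_sf=0$, then $f=0$* ([16]; see [11] for all $d$ and finite smoothness).
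3. *Let $s$ be smooth and simple, and let $X^w$ be its ray transform with a smooth weight $w$ on the unit tangent bundle. Then $(X^w)^*X^w$ is a classical pseudodifferential operator of order $-1$ in $\Omega$. It is elliptic when $w=1$* ([20], [8, §4]).

**LEMMA 3.** *There are integers $k_0(d)\ge4$ and $\beta_0(d)=\max(k_0+d+1,\,3d+5)$ such that, for $s\in\mathcal S$ and $f$ supported in $\bar\Omega_1$,*
$$\|X_sf\|\ge c\|f\|_{H^{-1/2}},\qquad \|X_sf\|_{H^j(\Gamma)}\le C\|f\|_{H^{j-1/2}}\quad(0\le j\le d+1). \tag{3.1}$$
*If $s'-s$ is supported in $\bar\Omega_1$ and sufficiently small in $C^{k_0}$, then $s'$ is simple and*
$$\begin{aligned}\|(X_{s'}-X_s)f\|_\infty&\le C\|s'-s\|_{C^2}\|f\|_{C^1},\\ \|\tau_{s'}-\tau_s-X_s(s'-s)\|_\infty&\le C\|s'-s\|_{C^2}^2 .\end{aligned} \tag{3.2}$$

*Proof.* First let $s$ be smooth. Theorem 2(3) gives $\|X^wf\|\le C\|f\|_{H^{-1/2}}$ for $f$ supported in any fixed compact subset of $\Omega$. A derivative of order $j$ of $X_sf$ is a sum of weighted transforms of derivatives of $f$ of order at most $j$. This gives the upper bounds in (3.1).

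Ellipticity gives a parametrix of finite order,
$$f=Q\chi X_s^*X_sf+Mf .$$
Here $\chi$ is a cutoff, $Q:H^{1/2}\to H^{-1/2}$ and $M:H^{-1/2}\to C^4$ are bounded, and $Mf$ is supported in a fixed compact set. All the operator norms used so far are controlled by finitely many symbol seminorms. Hence they are locally bounded on the smooth simple slownesses in the $C^{k_0}$ topology, for some $k_0(d)$. Since $\mathcal S$ is compact in $C^{k_0}$, they are bounded for all smooth $s$ in a $C^{k_0}$ neighborhood of $\mathcal S$.

Suppose that the lower bound is not uniform on any such neighborhood. Then there are smooth $s_j\to s\in\mathcal S$ and functions $f_j$ with $\|f_j\|_{H^{-1/2}}=1$ and $\|X_{s_j}f_j\|\to0$. By duality, $\chi X_{s_j}^*:L^2\to H^{1/2}$ is uniformly bounded. Thus $f_j-M_jf_j\to0$ in $H^{-1/2}$. Along a subsequence, $M_jf_j\to f$ in $C^3$. The limit is nonzero, is supported in $\bar\Omega_1$, and satisfies $X_sf=0$. This contradicts Theorem 2(2). Approximation by smooth slownesses now gives (3.1) on $\mathcal S$.

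There are no conjugate points, so the ray with given endpoints, as a $C^1$ curve, depends Lipschitz continuously on $s$ in the $C^2$ norm. This gives the first line of (3.2). The second follows from the first and Fermat's principle:
$$X_{s'}(s'-s)\le\tau_{s'}-\tau_s\le X_s(s'-s). \tag{3.3}$$
∎

The next lemma limits how strongly the data of a model can concentrate on a few rays.

**LEMMA 4.** *Let $X=X_s$ with $s\in\mathcal S$. For $f$ supported in $\bar\Omega_1$,*
$$\|Xf\|_{L^{d+1}}\le C\|f\|_{L^{(d+1)/2}}.$$
*If $u=Xf$ with $f\in V_h$ or $f\in W_h$, and $q=2(D-1)/(D-2)$, then*
$$\|u\|_\infty\le Ch^{-d/2}\|u\|,\qquad \|u\|_{L^q}\le Ch^{-1/2}\|u\|=C\kappa^{1/q-1/2}\|u\|. \tag{3.4}$$

*Proof.* The map $(z,\ell)\mapsto(\gamma_z(\ell),\dot\gamma_z(\ell))$ is a diffeomorphism onto the unit tangent bundle of $\Omega$. Hence $\|Xf\|_{L^1}\le C\|f\|_{L^1}$. Now use geodesic polar coordinates at $x=\gamma_z(\ell)$, and put $y=\gamma_z(\ell')$. On $\bar\Omega_1\times\bar\Omega_1$ we obtain
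$$d\mu\,d\ell\,d\ell'\le C|x-y|^{1-d}\,dx\,dy,\qquad |\ell-\ell'|\le C|x-y|. \tag{3.5}$$

Let $a=(d+1)/2$ and let $a'$ be the conjugate exponent. For a bounded, compactly supported, nonzero $v\ge0$ on the line, put
$$I=\int v^a,\qquad J(\ell')=\int v(\ell)^a|\ell-\ell'|^{d-1}d\ell .$$
Apply Hölder's inequality inside and outside $\{|\ell-\ell'|\le\rho\}$. Since $(d-1)a'/a=2$, we get
$$\int v\le C\big(I^{1/a}\rho^{1/a'}+J(\ell')^{1/a}\rho^{-1/a'}\big).$$
Optimizing $\rho$ gives Carlson's inequality $(\int v)^{d+1}\le CIJ(\ell')$. Average it with the weight $v(\ell')^a/I$:
$$\Big(\int v\Big)^{d+1}\le C\iint v(\ell)^av(\ell')^a|\ell-\ell'|^{d-1}\,d\ell\,d\ell'.$$
Apply this to $|f|$ along each ray and integrate in $z$. By (3.5) the powers of the distance cancel, and the result is at most $C(\int|f|^a)^2$. This proves the first claim.

A ray meets $O(1/h)$ grid cubes and has length $O(h)$ in each. The Cauchy–Schwarz inequality and the Sobolev inequality on each cube give
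$$\|Xf\|_\infty\le Ch^{(1-d)/2}\big(\|f\|_{L^2}+h^d\|f\|_{H^d}\big). \tag{3.6}$$
For $f\in W_h$ the last term is not needed. On both model spaces, (2.3) and (3.1) give $\|f\|_{L^2}\le Ch^{-1/2}\|u\|$. The first bound in (3.4) follows.

For $d\ge3$, interpolating the first claim with the $L^1$ bound gives $\|Xf\|_{L^q}\le C\|f\|_{L^2}$, and hence the second bound. For $d=2$ we have $q=4$, and we use $\|u\|_{L^4}^2\le\|u\|_\infty\|u\|$. ∎

**LEMMA 5.** *For $0<\eta\le1/10$ there are $L\ge1$ and $C_1$ with the following property. Let $U=XV_h$ or $U=XW_h$, and let $m\ge C_1h^{-d}\log(1/h)$. With probability at least $1-h$, every $u\in U$ satisfies*
$$\big|\|u\|_m-\|u\|\big|\le\eta\|u\|,\qquad \|u-[u]_\theta\|_m\le\eta\|u\|\quad\text{for all }\theta\ge L\kappa^{-1/2}\|u\|.$$

*Proof.* We may take $\|u\|=1$ and $\theta=L\kappa^{-1/2}$. By (3.4),
$$\|u-[u]_\theta\|^2\le\theta^{2-q}\|u\|_{L^q}^q\le CL^{2-q}.$$
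This is at most $\eta^2/2$ for large $L$.

Let $\Phi(y)$ be either $y$ or $(\sqrt y-\theta)_+^2$. Both functions are 1-Lipschitz on $[0,\infty)$ and vanish at zero. It suffices to show that
$$Z=\sup_{\|u\|=1}\Big|m^{-1}\sum_i\Phi(u(z_i)^2)-\int\Phi(u^2)\,d\mu\Big|\le\eta^2/2 .$$
Let $a_i\in\mathbb R^n$ list the values at $z_i$ of an orthonormal basis of $U$. Then $\mathbb E\,a_ia_i^T=I$, and $\|a_i\|_2^2\le Ch^{-d}$ by (3.4). Symmetrization and the contraction principle [1] give
$$\mathbb EZ\le4\,\mathbb E\Big\|m^{-1}\sum_i\pm a_ia_i^T\Big\|_{\rm op},$$
with independent random signs. By the matrix Bernstein inequality [22], this is at most $C(\log n/(mh^d))^{1/2}\le CC_1^{-1/2}$.

The functions $\Phi(u^2)$ have supremum and variance at most $Ch^{-d}$. Talagrand's inequality [1] therefore gives $Z\le2\mathbb EZ+\eta^2/4$, except with probability $\exp(-c\eta^4mh^d)$. Take $C_1$ large. ∎

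**LEMMA 6.** *For every $\delta>0$ there are a finite set $\mathcal N\subset\mathcal S$ and $m_0,\varepsilon_0>0$ such that $\|\bar s-s^*\|_{L^2}\le\delta$ with probability at least $0.995$ whenever $m\ge m_0$ and $\varepsilon\le\varepsilon_0$.*

*Proof.* The function $\lambda_\sigma(v)=\mathbb E\min(1,|v+\sigma\xi|)$ is continuous in $(\sigma,v)$, is 1-Lipschitz in $v$, and has its only minimum at $v=0$. By Theorem 2(1) and compactness, there is $b>0$ such that
$$G(s)=\int\big(\lambda_\sigma(\tau_{s^*}-\tau_s)-\lambda_\sigma(0)\big)\,d\mu\ge6b$$
whenever $s,s^*\in\mathcal S$, $\|s-s^*\|_{L^2}\ge\delta$ and $0\le\sigma\le1$.

Choose $\mathcal N$ so that its travel times form a uniform $b$-net for those of $\mathcal S$, and let $\varepsilon_0=b$. Some member of $\mathcal N$ has $G\le b$. For large $m$, Hoeffding's inequality shows that, with probability $0.995$, the average loss of every $s\in\mathcal N$ is within $2b$ of $\lambda_\sigma(0)+G(s)$. Then $G(\bar s)\le5b$. ∎

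We can now analyze one pass through the loop.

**LEMMA 7.** *There are constants $K,K_1,K_2,\Lambda$, with $K$ as large as we wish, such that the following holds for all sufficiently small $h\ge\Lambda h_*$. Put $E=Kh^{\beta+1/2}$. With probability at least $1-Ch$, for every admissible spike vector and every $s\in s_0+V_h$ with $\|s-s^*\|_{H^{-1/2}}\le E$, the step $g$ is accepted and*
$$\|s+g-s^*\|_{H^{-1/2}}\le2^{-\beta-1/2}E .$$

*Proof.* Write $X=X_{s^*}$. Below, $C$ is independent of $\eta,L,K,\Lambda$, and $o(\cdot)$ refers to $h\to0$ with these fixed. From $h\ge\Lambda h_*$, $\Lambda\ge1$ and (2.2), we have
$$\sigma^2\le mh^{2\beta+d+1},\quad \varepsilon\le\frac\kappa\Lambda,\quad \sigma\varepsilon\le\frac{\sqrt\kappa\,h^{\beta+1/2}}{\Lambda},\quad m\ge h^{-d-d/(2\beta+d)}. \tag{3.7}$$

*The good event.* Let $f^\perp=f^*-\Pi_hf^*$. Let $k_B$ be the size of the group $B$, and put $G_i=T(\sigma\xi_B)$ for $i\in B$. Let $P$ be the orthogonal projector in $\mathbb R^m$ onto the sampled space $XV_h$. Each of the following statements fails with probability $O(h)$. None involves $s$ or the spikes.

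(a) The conclusion of Lemma 5 holds.

(b) $\|Xf^\perp\|_m\le Ch^{\beta+1/2}$. Indeed, (2.3), (3.1) and (3.6) give $\|Xf^\perp\|\le Ch^{\beta+1/2}$ and $\|Xf^\perp\|_\infty\le Ch^{\beta+1/2-d/2}$. Now apply the Chernoff bound.

(c) At a dense level, each $k_B$ is within a factor two of its mean, and at most $k_B/10$ members of $B$ have $|\xi_i|>2$. This is again the Chernoff bound, since the means are at least $ch^{-1/4}$.

(d) $\|PG\|_m\le Ch^{\beta+1/2}$ and $\|G\|_\infty=o(\kappa^{-1/2}h^{\beta+1/2})$.

To prove (d), condition on the $z_i$. By Lemma 1 and Gaussian concentration, the variables $T(\sigma\xi_B)$ are independent, centered and sub-Gaussian with variance factor $2\sigma^2/k_B$. Hence the covariance matrix of $G$ has norm at most $2\sigma^2$, and $\mathbb E\|PG\|_2^2\le2\sigma^2n$. The map $\xi\mapsto G$ is $\sqrt2\sigma$-Lipschitz, so $\|PG\|_m\le C\sigma\sqrt{n/m}$ with probability $1-e^{-n}$. By (3.7), this is the first bound.

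There are $O(h^{-2d})$ groups. At either kind of level, $k_B\ge mh^{2d-5/4}$, using (c) in the dense case. A union bound gives
$$\|G\|_\infty^2\le Ch^{2\beta+1}\,h^{1-d}\,h^{1/4}\log(1/h).$$
Since $h^{1-d}\le1/\kappa$, this is the second bound.

*Linearization.* Put $F=s^*-s=e+f^\perp$, where $e\in V_h$, and let $u=Xe$. By (2.3) and (3.1),
$$\|u\|\le CE,\qquad \|F\|_{H^a}\le CEh^{-a-1/2}\quad(-\tfrac12\le a\le\beta).$$
In particular, $\|F\|_{C^{k_0}}=o(1)$ and $\|F\|_{C^2}\le CKh^{\beta-d-2}$. Since $\beta\ge3d+5$, (3.2) and (2.3) give
$$\begin{aligned}\|\tau_{s^*}-\tau_s-XF\|_\infty&=o(E),\\ \|(X_s-X)v\|_\infty&\le o(\sqrt\kappa)\,\|Xv\|\qquad(v\in V_h).\end{aligned} \tag{3.8}$$

*Summaries.* At a dense level, the Voronoi cells lie in balls of radius $\Delta$ with bounded overlap. Apply the Sobolev inequality to $\nabla XF$ on these balls and use (c). The oscillation of $XF$ within the groups then has $\|\cdot\|_m$-norm at most
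$$C\sum_{j=1}^{d+1}\Delta^j\|XF\|_{H^j}\le C\sum_{j=1}^{d+1}(\Delta/h)^jE=o(E).$$
At other levels the oscillation is zero. By Lemma 1 and (3.8), for $i\in B$,
$$T(r_B)=u(z_i)+Xf^\perp(z_i)+G_i+a_i+y_i, \tag{3.9}$$
where $\|a\|_m=o(E)$ and $y_i=T(\sigma\xi_B+o_B)-T(\sigma\xi_B)$.

Set $L_1=CL\ge1$ and $K_1=L_1K$, with $C$ so large that
$$\theta=L_1\kappa^{-1/2}E\ge L\kappa^{-1/2}\|u\|.$$
The groups with more than $k_B/8$ spikes contain at most $8\varepsilon m$ rays in total. Over the remaining rays, $\sum|y_i|\le8\sigma\varepsilon m$. This follows from Lemma 1 and (c) at a dense level, and the sum is zero otherwise. Hence, by (3.7),
$$\|\min(4\theta,|y|)\|_m^2\le128\,\theta^2\varepsilon+32\,\theta\sigma\varepsilon\le160\,L_1^2E^2/\Lambda .$$

*Clipping.* By (d), the vector $[u]_\theta+G$ is unchanged by clipping at $2\theta$. Clipping is 1-Lipschitz and its range has length $4\theta$. So (3.9) gives, componentwise,
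$$|\hat r-[u]_\theta-G|\le|u-[u]_\theta|+|Xf^\perp|+|a|+\min(4\theta,|y|).$$
By (a) and (b), we conclude that $\hat r=u+G+w$ with
$$\|w\|_m\le C\alpha E,\qquad \alpha=\eta+K^{-1}+L_1\Lambda^{-1/2}+o(1).$$

*Least squares.* Let $v=g-e$. The normal equations give
$$\|X_sv\|_m^2=\langle PG,Xv\rangle_m+\langle G,(X_s-X)v\rangle_m+\langle w+(X-X_s)e,\,X_sv\rangle_m .$$
By (a) and (3.8), $\|X_sv\|_m$ is within a factor two of $\|Xv\|$. By (d) and (3.8), the right side is at most $C\alpha E\|Xv\|$. Thus $\|Xv\|\le C\alpha E$. The new error is $f^\perp-v$, and (3.1) gives
$$\|f^\perp-v\|_{H^{-1/2}}\le C\alpha E .$$
Choose $\eta$ small, then $K$ and $\Lambda$ large, and finally $h$ small, so that $C\alpha\le2^{-\beta-1/2}$. Then $\|g\|_{H^{-1/2}}\le2E$, so $\|g\|_{L^2}\le CKh^\beta$. Take $K_2=CK$. ∎

**THEOREM 8.** *Let $d\ge2$ and $\beta\ge\beta_0(d)$, and assume (2.1) and (2.2). The parameters of CSLS can be chosen independently of $m,\sigma,\varepsilon$ so that, for every $s^*\in\mathcal S$, with probability at least $0.99$ and for all admissible spikes,*
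$$\|\hat s-s^*\|_{L^2}\le Ch_*^\beta .$$
*The method uses $O(\log m)$ rounds of ray tracing and $O(\log m)$ least squares solves.*

*Proof.* Take $h_0$ small, and apply Lemma 6 with $\delta=h_0^{\beta+1/2}$. Every accepted step satisfies $\|g\|_{C^{k_0}}\le CK_2h^{\beta-k_0-d}$. Hence all iterates stay close to $\bar s$ in $C^{k_0}$ and are simple. In particular, the error is always bounded. If $\Lambda h_*>h_0$, $m<m_0$ or $\varepsilon>\varepsilon_0$, then $h_*\ge c$ and we are done.

Otherwise, Lemma 6 and (2.3) show that the initial model satisfies the hypothesis of Lemma 7. By induction, that lemma applies at every level $h\ge\Lambda h_*$. These levels are reached, by (3.7). The total failure probability is at most $0.005+2Ch_0\le0.01$.

After the last such level, (2.3) bounds the $L^2$ error by $Ch_*^\beta$. Each later accepted step has norm at most $K_2h^\beta$, and these norms sum to at most $Ch_*^\beta$. ∎

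## 4. Lower Bounds

**THEOREM 9.** *Assume in addition that $\mathcal S$ contains every $s_0+f$ with $\operatorname{supp}f\subset\bar\Omega_0$ and $\|f\|_{H^\beta}$ sufficiently small. Let $d\ge3$, or let $d=2$ and $\sigma\ge\varepsilon^{(2\beta-1)/4}$. For every estimator $\hat s$ there are $s^*\in\mathcal S$ and admissible spikes such that*
$$\|\hat s-s^*\|_{L^2}\ge ch_*^\beta$$
*with probability at least $1/4$. If $d=2$ and only $\sigma\ge\varepsilon^{\beta-4}$ is assumed, the same holds with the last term of (1.2) replaced by $\varepsilon^{1/2+\nu}$, for any $\nu>0$ and $c=c(\nu)$.*

*Proof.* Let $X=X_{s_0}$. Let $\zeta\ge0$ denote a smooth bump and $a>0$ a small constant.

*Gaussian noise.* Take $h=c(\sigma^2/m)^{1/(2\beta+d+1)}$ and no spikes. Consider
$$f_\omega=ah^\beta\sum_{j=1}^n\omega_j\,(\partial_1\zeta)\big((x-x_j)/h\big),\qquad\omega\in\{0,1\}^n,$$
with $n\asymp h^{-d}$ disjoint supports in $\Omega_0$. Then $\|f_\omega\|_{H^\beta}\le Ca$. Interpolation between $H^{-1}$ and $L^2$ gives $\|f_\omega\|_{H^{-1/2}}\le Cah^{\beta+1/2}$. By Lemma 3, the Kullback–Leibler divergence of the data from those of $s_0$ is
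$$\frac{m}{2\sigma^2}\|\tau_{s_0+f_\omega}-\tau_{s_0}\|^2\le Ca^2n .$$
The Varshamov–Gilbert lemma supplies $2^{n/8}$ of these functions at mutual $L^2$ distance at least $cah^\beta$. Fano's inequality [23, Chapter 2] gives the first term of (1.2).

*Hiding a perturbation.* We use the standard two-point argument for contaminated data; see [3]. Suppose that $s_0+f\in\mathcal S$ and
$$\int\min\big(1,|\tau_{s_0+f}-\tau_{s_0}|/\sigma\big)\,d\mu\le\varepsilon/2. \tag{4.1}$$
The clean data of the two media can then be coupled, with the same rays, so that the expected number of differing times is at most $\varepsilon m/2$. With probability at least $1/2$, the adversary can turn one data set into the other. So for one of the two media the error is at least $\|f\|_{L^2}/2$ with probability at least $1/4$.

*The case $d\ge3$.* Take $f=ah^{\beta-d/2}\zeta((x-x_0)/h)$. Then $\|f\|_{H^\beta}\le Ca$ and $\|f\|_{L^2}\asymp h^\beta$. By (3.3),
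$$0\le\tau_{s_0+f}-\tau_{s_0}\le Xf\le Ch^{\beta-d/2+1}.$$
The rays meeting a ball of radius $h$ have measure $O(h^{d-1})$, by the $L^1$ bound for $X$ applied to the doubled ball. The left side of (4.1) is therefore at most $C\min(h^{d-1},h^{\beta+d/2}/\sigma)$. Thus $h$ may be a small multiple of either of the last two terms of (1.2).

*The case $d=2$.* Choose local coordinates in $\Omega_0$ in which a fixed ray $\gamma_{z_0}$ is $\{x_2=0\}$. Let $\delta(z)$ be the distance from $z$ to the set consisting of $z_0$ and its reversal. For a smooth cutoff $\chi\ge0$, put $f_h=\chi(x_1)\zeta^{(N)}(x_2/h)$. We claim that
$$|Xf_h(z)|\le C_N(1+\delta(z)/h)^{-N}. \tag{4.2}$$

A ray is determined by one of its points and its direction there. Hence, along $\gamma_z$ in the coordinate patch, $|x_2|+|\dot x_2|\asymp\delta(z)$, and the higher derivatives of $x_2$ are $O(\delta(z))$. If $\delta(z)\ge Ch$, then $|\dot x_2|\ge c\delta(z)$ wherever $x_2/h\in\operatorname{supp}\zeta$. Write
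$$\zeta^{(N)}(x_2/h)=\Big(\frac h{\dot x_2}\frac d{d\ell}\Big)^N\zeta(x_2/h)$$
and integrate by parts $N$ times. This proves (4.2).

Take $f=ah^{\beta-1/2}f_h$. Again $\|f\|_{H^\beta}\le Ca$ and $\|f\|_{L^2}\asymp h^\beta$. The remainder in (3.2) is $O(h^{2\beta-5})$. With $N=3$, the left side of (4.1) is at most $Ch^{\beta+3/2}/\sigma$. This gives the second term of (1.2), which dominates the third when $\sigma\ge\varepsilon^{(2\beta-1)/4}$.

For the last assertion, take $N\ge\beta/\nu$ and $h=c\varepsilon^{1/2+\nu}$. The rays with $\delta(z)\le c'\sqrt\varepsilon$ contribute at most $\varepsilon/4$ to (4.1). On the other rays, the travel times differ by at most $\varepsilon^{\beta-5/2}/4\le\sigma\varepsilon/4$ if $c$ is small. ∎

## 5. Comparison with $l_p$ Norm Minimization

We return to the linearized problem (1.1). Let $X=X_{s_0}$ and
$$b_i=Xf^*(z_i)+\sigma\xi_i+o_i .$$
An $l_p$ solution $f_p$ minimizes $\sum_i|Xf(z_i)-b_i|^p$ over a model space. Lemmas 3–5 apply with $\mathcal S=\{s_0\}$. Write $\psi(y)=|y|^{p-1}\operatorname{sgn}y$.

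We first consider spikes alone, on the cell model.

**THEOREM 10.** *Let $\sigma=0$, let the model space be $W_h$ with $h$ small, and let $m\ge Ch^{-d}\log(1/h)$. With probability at least $1-h$, the following hold for all $f^*\in W_h$ and all spike vectors with $\varepsilon\le ch^{D-1}$.*

1. *The $l_1$ solution is unique and equals $f^*$.*
2. *For $1<p\le2$, with $C$ independent of $p$,*
$$\|f_p-f^*\|_{L^2}\le Ch^{D/2-1}\,\|o\|_\infty\Big(\frac{C\varepsilon}{h^{D-1}}\Big)^{1/(2(p-1))}.$$

*Conversely, let $\varepsilon=C'h^{D-1}$ with $C'$ large. With probability tending to one as $h\to0$, exact recovery fails for some $f^*$ and some admissible spikes. For $d\ge3$ this is true of every estimator. For $d=2$ and straight rays in a disk, it is true of the $l_1$ solution.*

*Proof.* Apply Lemma 5 with $\eta=1/10$, and suppose that $t=\varepsilon/\kappa\le1/(8L^2)$. Let $S$ be the support of $o$, let $M=\|o\|_\infty$, and let $u=X(f_p-f^*)$. We may assume $u\ne0$ and $M>0$. Optimality gives
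$$\sum_{i\notin S}|u(z_i)|^p\le M^{p-1}\sum_{i\in S}|u(z_i)|. \tag{5.1}$$
For $p=1$ this is the triangle inequality. For $p>1$, stationarity makes the left side equal to $\sum_S\psi(o_i-u(z_i))u(z_i)$. Since $\psi$ is increasing, this is at most $\sum_S\psi(o_i)u(z_i)$.

Put $\theta=L\kappa^{-1/2}\|u\|$. Then $\|[u]_\theta\|_m^2\ge0.64\|u\|^2$, and $S$ contributes at most $\varepsilon\theta^2\le\|u\|^2/8$ to this quantity. Also $|u|^p\ge\theta^{p-2}[u]_\theta^2$. Hence (5.1) and the Cauchy–Schwarz inequality give
$$\tfrac12\theta^{p-2}\|u\|^2\le1.1\,M^{p-1}\sqrt\varepsilon\,\|u\|,$$
and so
$$\theta^{p-1}\le(5L^2t)^{1/2}M^{p-1}.$$
For $p=1$ this is a contradiction. For $p>1$, combine it with $\|f_p-f^*\|_{L^2}\le Ch^{-1/2}\|u\|$.

For the converse with $d\ge3$, a fixed cell is met by $O(mh^{d-1})$ rays with probability tending to one. Spikes on these rays can imitate any change in that cell.

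For straight rays in the plane, let $x_2=0$ be a grid line through $\Omega_0$, and let $H=Jh$ with $J$ an integer. The proof of (4.2) applies to $f_H$ with $N=3$ and $\zeta$ the cubic B-spline, for which $\zeta'''$ takes the values $1,-3,3,-1$ on consecutive unit intervals. Rays close to the middle of the first strip show that $\|Xf_H\|_{L^1}\ge cH^2$. The part of this norm on $\{\delta>J'H\}$ is $O(H^2/J')$.

Replace $\chi$ by its cell averages $\chi_h$, obtaining $f\in W_h$. The function $\chi_h-\chi$ is $O(h)$, and its integral over any interval is $O(h^2)$. On a line at angle $\alpha$ to the $x_2$ axis, this gives
$$|X(f-f_H)|\le Ch^2/(|\sin\alpha|+1/J).$$
Therefore $\|X(f-f_H)\|_{L^1}\le Ch^2\log(2J)$.

For large constants $J$ and $J'$, three quarters of the $L^1$ norm of $u=Xf$ thus lie on a set $S_0$ of measure $O(h^2)$. We have $|u|\le C$, $\|u\|_{L^1}\ge ch^2$ and $mh^2\to\infty$. By Chebyshev's inequality, with probability tending to one, $S_0$ contains $O(mh^2)$ rays and carries more than half of $\sum_i|u(z_i)|$. For $f^*=0$ and $o=u1_{S_0}$, the model $f$ then has a smaller $l_1$ misfit than $f^*$. ∎

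For a small enough ratio $\varepsilon/h^{D-1}$, the bound in part 2 decays exponentially in $1/(p-1)$. This is consistent with the resistance for $p$ near one observed in [14].

Now add Gaussian noise, with $\sigma=1$, and let $m\to\infty$. For $d\ge3$, Theorem 8 gives the error $O(\varepsilon^{2\beta/(2\beta+d)})$. Its proof applies equally to the linear model, where the errors in (3.8) vanish and Lemma 6 uses the injectivity of $X$. The $l_p$ solutions lose a power of $\varepsilon$, however $p$ and the mesh are chosen.

**THEOREM 11.** *Let $d\ge3$, $\beta\ge\beta_0(d)$ and $\sigma=1$, and let $\varepsilon>0$ be small. For every $p\in[1,2]$ and every $h$ there are $f^*$, supported in $\bar\Omega_0$ with $\|f^*\|_{H^\beta}\le1$, and $S\subset\Gamma$ with $\mu(S)\le\varepsilon/2$, such that the following holds. With spikes $o_i=1_S(z_i)$, the $l_p$ solution over $V_h$ satisfies almost surely*
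$$\lim_{m\to\infty}\|f_p-f^*\|_{L^2}\ge\frac{c\,\varepsilon^{2\beta/(2\beta+d+1)}}{\sqrt{\log(1/\varepsilon)}} .$$
*The constant $c$ is independent of $p$ and $h$.*

*Proof.* The expected loss is strictly convex and coercive on $V_h$. By convexity and the law of large numbers, $f_p$ converges almost surely to its minimizer $\bar f$. Choose a dyadic $H\asymp\varepsilon^{2/(2\beta+d+1)}$.

Suppose that $h>H$. There are more than $\dim V_h$ disjoint bumps of width $cH$ in $\Omega_0$. Their span contains $f^*\perp V_h$ with $\|f^*\|_{H^\beta}=1$ and $\|f^*\|_{L^2}\ge cH^\beta$. This proves the claim in this case.

Suppose that $h\le H$, and take $f^*=0$. Fix an arc of a ray $\gamma_{z_0}$ in $\Omega_0$. Let $f_0\in V_H\subset V_h$ be the sum of those $\phi(x/H-j)$ whose supports meet the $H$-neighborhood of the arc. Since $\sum_j\phi(x-j)=1$, the function $f_0$ equals one on this neighborhood. It is bounded and is supported within distance $CH$ of the arc. Thus $Xf_0\ge c$ on a ball of radius $cH$ about $z_0$. This ball has measure at least $cH^{2d-2}\ge\varepsilon$. Choose $S$ inside it with $\mu(S)=\varepsilon/2$.

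Let $\Psi(v)=\mathbb E\psi(v+\xi)$. Uniformly in $p\in[1,2]$, we have $\Psi(0)=0$, $\Psi(1)\ge c$ and
$$0\le\Psi'(v)=\mathbb E\,\xi\big(\psi(v+\xi)-\psi(v)\big)\le2\,\mathbb E|\xi|^p\le2 .$$
Stationarity in the direction $f_0$ reads $\int\Psi(1_S-X\bar f)\,Xf_0\,d\mu=0$. With (3.5), this gives
$$c\varepsilon\le\int|X\bar f|\,|Xf_0|\,d\mu\le C\int|\bar f(x)|\,U(x)\,dx,\qquad U(x)=\int\frac{|f_0(y)|\,dy}{|x-y|^{d-1}} .$$
Since $d\ge3$, we have $U(x)\le CH^{d-1}(H+\operatorname{dist}(x,\gamma_{z_0}))^{2-d}$. Hence
$$\|U\|_{L^2(\Omega_1)}^2\le CH^{2d-2}\int_0^C(H+r)^{2-d}\,dr\le CH^{d+1}\log(1/H).$$
Finally $\varepsilon\asymp H^{\beta+(d+1)/2}$, so the Cauchy–Schwarz inequality gives $\|\bar f\|_{L^2}\ge cH^\beta/\sqrt{\log(1/H)}$. ∎

## 6. Conclusion

For smooth simple media in three or more dimensions, and noise levels satisfying (2.2), we have determined up to constants the best accuracy of travel time tomography with Gaussian noise and adversarial spikes. In these dimensions the linearized $l_1$ solution has the best possible order of resistance to spikes alone. When Gaussian noise is also present, no choice of $p\in[1,2]$ and $V_h$ gives the optimal rate in the limit of many rays, whereas CSLS attains it.

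In the plane, we have not shown that the last term of (1.2) is necessary for all $\sigma$. Our results assume exact ray tracing and full boundary coverage, so they do not cover the limited aperture of a vertical seismic profile. The threshold $\beta_0$ and the parameters of the method are not explicit, and the set $\mathcal N$ may be large.
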